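# SVM-Optimization and the Exact Price of Clipped Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the worst-case number of iterations of the SMO-algorithm with maximum violating pairs. For SVM-optimization with $\ell$ variables and condition number $\kappa$, relative accuracy $\epsilon$ takes $\Theta(\ell\kappa\log^2\ell\cdot\log(1/\epsilon))$ iterations. The previous bound, due to List and Simon, is $O(\ell^2\kappa\log(1/\epsilon))$. In their $O(1/\epsilon)$ bound for general convex cost functions, a factor $\ell$ can likewise be replaced by $\log^2\ell$, and this is again optimal. The upper bounds extend to pairable instances and, with a dependence on the separation of the data, to the second order rule of LibSVM.

## 1 Introduction

Support Vector Machines are commonly trained by the SMO-algorithm [14], which changes two variables per iteration by an exact line search. The pair is usually selected by the Maximum Violating Pair rule (MVP) [8] or by its second order variant [3], as in LibSVM [1]. A step of these algorithms may be *clipped* by a box constraint and then gain almost nothing. In this paper we determine how much such steps can slow down MVP.

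The closest earlier result is that of List and Simon [13]. Let $Q$ be the Hessian of the cost function, $\Lambda$ its largest eigenvalue and $\kappa$ its condition number. Let $l\le x\le u$ be the box and $\Delta_0$ the initial error. For SVM-optimization, Corollary 17 of [13] gives iteration bounds with leading terms
$$O\Big(\ell\cdot\ell\kappa\log\frac{\Delta_0}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\ell\cdot\frac{\Lambda\|u-l\|_1^2}{\epsilon}\Big)$$
for definite and semidefinite $Q$, respectively. The first factor $\ell$ pays for the clipped steps. Their sharpened Corollary 18 amounts to replacing it by $\rho=\ell\max_iQ_{ii}/\Lambda$, which lies between $1$ and $\ell$. Our improvements are as follows:

- We replace $\rho$ by $\log^2(2\rho)$ in both bounds, for the first order strategy and all five SVM problems treated in [13].
- We prove matching lower bounds, for every order of magnitude of $\rho$ and under every tie-breaking rule.
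- For one equality constraint and definite $Q$, the improvement holds for arbitrary boxes. For general pairable instances, unequal side lengths enter only through an additive term.
- For the second order rule on well-conditioned problems, we reduce the dependence on $\ell$ from $\ell^2$ to $\ell\log^2\ell$.

We know of no earlier improvement on the bounds of [13] for these rules. The linear rate in [2] is asymptotic. Other explicit rates concern different algorithms, such as rate certifying pairs [5], almost cyclic pairs [10], and coordinate descent without an equality constraint [4, 6]. Ramesh et al. [15] obtain fast rates for a rule whose selection takes order $\ell^2$ time and for a rule that may move more than two variables. They do not bound the number of clipped steps of MVP.

The analysis in [13] allows $\ell$ clipped steps for every productive one. We charge clipped steps to oscillations of gradient components instead, and bound all these oscillations together. This uses the dyadic chaining of Rademacher and Menshov, in the variational form found in Lewko and Lewko [11]. The lower bound uses the classical Hilbert-matrix example for the sharpness of the Rademacher–Menshov theorem (see [7]). A related factor $\log^2\ell$ occurs in upper bounds for cyclic coordinate descent (see [16]). Our classification of steps adapts the good, drop and swap steps of [9].

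## 2 Definitions, Notations and Facts

We largely keep the notation of [13]. Logarithms are to base 2, and all hidden constants are absolute. An instance of Boxed Quadratic Optimization is
$$\min_{x\in\mathbb R^\ell} f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le u,$$
where $Q\ne0$ is symmetric positive semidefinite and $l<u$. We fix an optimal solution $x^{opt}$ and put
$$\Lambda=\lambda_{max}(Q),\qquad \kappa=\frac{\Lambda}{\lambda_{min}(Q)},\qquad L=\max_iQ_{ii},\qquad \rho=\frac{\ell L}{\Lambda},$$
$$\Phi=1+\lceil\log\rho\rceil^2,\qquad \beta=\min_i(u_i-l_i),\qquad \omega=\frac{\|u-l\|_1}{\ell\beta}.$$
Since $L\le\Lambda\le\ell L$, we have $1\le\rho\le\ell$. Corollary 18 of [13] uses the largest eigenvalue $\lambda_{max,2}\in[L,2L]$ of a principal $2\times2$ submatrix, and $\kappa_2=\lambda_{max,2}/\lambda_{min}(Q)$. To compare the bounds, note that $\ell\lambda_{max,2}=\Theta(\rho\Lambda)$ and $\ell\kappa_2=\Theta(\rho\kappa)$.

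The seminorm $\|y\|_Q=(y^\top Qy)^{1/2}$ satisfies
$$\|y\|_Q^2\le L\|y\|_1^2,\qquad \|Qy\|_\infty^2\le L\|y\|_Q^2,\qquad \|Qy\|_2^2\le\Lambda\|y\|_Q^2.\tag{1}$$

Write $f_t=f(x^{(t)})$, $g^{(t)}=\nabla f(x^{(t)})$ and $\Delta_t=f_t-f(x^{opt})$. Step $t$ of an *exact line search strategy* selects a feasible direction $d^{(t)}$ with $\|d^{(t)}\|_1=1$ and with *slope* $\delta_t=-g^{(t)\top}d^{(t)}>0$. It then moves to the cheapest feasible point $x^{(t+1)}=x^{(t)}+\theta_td^{(t)}$. Let $\delta_t^*$ be the largest slope available at $x^{(t)}$, so that
$$-g^{(t)\top}(y-x^{(t)})\le\delta_t^*\|y-x^{(t)}\|_1\quad\text{for every feasible }y.\tag{2}$$
The strategy is *$\tau$-approximate*, where $0<\tau\le1$, if $\delta_t\ge\tau\delta_t^*$ for all $t$.

Exact line search gives $\theta_t\|d^{(t)}\|_Q^2\le\delta_t$, and therefore
$$f_t-f_{t+1}\ge\tfrac12\theta_t\delta_t\ge\tfrac12\|x^{(t+1)}-x^{(t)}\|_Q^2.\tag{3}$$
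A step is *clipped* if it takes a variable to one of its bounds. An unclipped step has $\theta_t\|d^{(t)}\|_Q^2=\delta_t$, whence
$$\theta_t\ge\delta_t/L\quad\text{and}\quad f_t-f_{t+1}\ge\delta_t^2/(2L).\tag{4}$$

An instance is *pairable* [12] if the indices split into classes $I_1,\dots,I_r$ such that $A_i=c_ia_k$ for $i\in I_k$, with linearly independent $a_1,\dots,a_r$. We exclude zero columns and change signs so that $c_i>0$. For $i,j$ in one class, the direction
$$d_{i,j}=(c_je_i-c_ie_j)/(c_i+c_j)$$
moves $i$ *up* and $j$ *down*. We consider the following strategies from [13].

- *ASD* determines in each class an index $i$ minimizing $g_i/c_i$ s.t. $x_i<u_i$, and an index $j$ maximizing $g_j/c_j$ s.t. $x_j>l_j$. It takes the steepest of the resulting directions $d_{i,j}$.
- An *ASD-like* strategy takes a feasible direction $d_{i,j}$ of positive slope in which $i$ is such a minimizer for its class.
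- *2nd-order ASD* fixes one such $i$ per class. Among the feasible $d_{i,j}$ of positive slope, it maximizes the slope divided by $\|d_{i,j}\|_Q$.

We use two facts from [13, Lemmas 14 and 15]. The slope $\delta_t^*$ is attained by some $d_{i,j}$, and ASD is $\tau(A)$-approximate for $\tau(A)=\min_k\min_{i,j\in I_k}c_i/c_j$.

We call a pairable instance *normalized* if all $c_i=1$, and *standard* if moreover all sides of the box have length $\beta$. C-SV and $\nu$-SV Classification, $\varepsilon$-SV and $\nu$-SV Regression, and the 1-class SVM all yield standard instances. On a normalized instance with one class, ASD is MVP. For a given class of a normalized instance, put
$$\underline g_t=\min\{g_i^{(t)}:x_i^{(t)}<u_i\},\qquad \overline g_t=\max\{g_j^{(t)}:x_j^{(t)}>l_j\},$$
where $i,j$ range over that class. Then $2\delta_t^*$ is the maximum of $\overline g_t-\underline g_t$ over the classes.

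A *run* is a finite sequence of consecutive steps $t_0,\dots,t_1-1$. Its *cost-reduction* is $D=f_{t_0}-f_{t_1}$. For $H=\Delta_0,\Delta_0/2,\dots$, *stage $H$* consists of the steps with $H/2<\Delta_t\le H$. A common bound on the lengths of all runs within a stage bounds the stage itself, so we treat stages as runs.

Let $R_p$ be the supremum of $\|x^{(t)}-x^{opt}\|_p$ over the stage. By convexity and (2), a stage of a $\tau$-approximate strategy satisfies
$$D\le H,\qquad \delta_t\ge\frac{\tau H}{2R_1},\qquad R_p\le\|u-l\|_p.\tag{5}$$
If $Q$ is definite, the inequality $\Delta_t\ge\frac12\|x^{(t)}-x^{opt}\|_Q^2$ also gives
$$\Lambda R_1^2/H\le\ell\Lambda R_2^2/H\le2\ell\kappa.\tag{6}$$
An accuracy $\epsilon<\Delta_0$ is reached after the $k_\epsilon=\lceil\log(\Delta_0/\epsilon)\rceil$ stages with $H>\epsilon$. Over these stages, $\sum1/H\le2/\epsilon$.

## 3 A Close Look at the Gradient Sequence

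The results of this section hold for every instance of Boxed Quadratic Optimization and every $\tau$-approximate strategy. Section 3.1 bounds the distance between two iterates by the difference of their costs. Section 3.2 deduces that the gradient components cannot oscillate often.

### 3.1 From Cost-Reduction to Distance

Summing (3) with the triangle inequality loses a factor equal to the number of steps. Steepest descent avoids this loss.

**Lemma 1** *For all $s<t$,*
$$\|x^{(s)}-x^{(t)}\|_Q^2\le\frac8\tau(f_s-f_t).$$

**Proof:** Let $p\in\{s,\dots,t-1\}$ minimize $\delta_p$, and put $D_1=f_s-f_p$ and $D_2=f_p-f_t$. By (3),
$$\|x^{(s)}-x^{(p)}\|_1\le2D_1/\delta_p,\qquad\|x^{(t)}-x^{(p)}\|_1\le2D_2/\delta_p.$$
For feasible $y$, Taylor-expansion around $x^{(p)}$ and (2) give
$$\tfrac12\|y-x^{(p)}\|_Q^2\le f(y)-f_p+\frac{\delta_p}{\tau}\|y-x^{(p)}\|_1.$$
Hence $\|x^{(s)}-x^{(p)}\|_Q^2\le(4/\tau+2)D_1$ and $\|x^{(t)}-x^{(p)}\|_Q^2\le(4/\tau-2)D_2$. The triangle inequality and Cauchy–Schwarz yield the bound $(8/\tau)(D_1+D_2)$. ■

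### 3.2 From Distance to Gradient Jumps

Fix a run and $\lambda>0$. A *$\lambda$-jump* is a triple $(i,s,t)$ with $t_0\le s<t\le t_1$ and $|g_i^{(t)}-g_i^{(s)}|\ge\lambda$. Let $J(\lambda)$ be the largest size of a family of $\lambda$-jumps in which intervals $[s,t]$ with the same index $i$ do not overlap. Common endpoints are allowed.

**Theorem 2** *Every run with cost-reduction $D$ satisfies*
$$J(\lambda)\le\frac{128\,\Phi\Lambda D}{\tau\lambda^2}.$$

**Proof:** Put $E_t=\frac8\tau(f_{t_0}-f_t)$, $E=8D/\tau$, $h=\lambda^2/(16L)$ and $K=\lceil\log\rho\rceil$. By (1) and Lemma 1, for $s\le t$,
$$\|g^{(t)}-g^{(s)}\|_\infty^2\le L(E_t-E_s),\qquad\|g^{(t)}-g^{(s)}\|_2^2\le\Lambda(E_t-E_s).\tag{7}$$
For $k=0,\dots,K$, partition $\{t_0,\dots,t_1\}$ into *cells of level $k$* according to the value of $\lfloor E_t/(2^kh)\rfloor$. Cells are intervals, and each cell of level $k+1$ is the union of at most two cells of level $k$, its children.

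For a cell $c$ of level $k<K$ with parent $c'$, put $z_c=g^{(\min c)}-g^{(\min c')}$. This vector vanishes for a first child. For the second children of one level, the intervals $[\min c',\min c]$ are disjoint. Thus (7) gives
$$\sum_c\|z_c\|_2^2\le K\Lambda E.\tag{8}$$

Consider a family as in the definition of $J(\lambda)$. For each $i$, at most $E/(2^Kh)$ of its jumps have their endpoints in different cells of level $K$. These are at most $\ell E/(\rho h)=16\Lambda E/\lambda^2$ jumps altogether.

Let $(i,s,t)$ be one of the remaining jumps. Replace $s$ and $t$ by the first times of their cells of level 0. By (7), this changes each of the two values of $g_i$ by at most $\lambda/4$, so they still differ by at least $\lambda/2$. Telescoping up to the smallest common cell writes this difference as a sum of at most $2K$ terms $\pm(z_c)_i$. Every cell $c$ that occurs contains exactly one of $s,t$. By Cauchy–Schwarz,
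$$\lambda^2/4\le2K\sum_{c\text{ occurring}}(z_c)_i^2.$$
For fixed $i$, a cell occurs for at most two jumps, namely one crossing its left end and one crossing its right end. Summing over the jumps and using (8), we find at most $16K^2\Lambda E/\lambda^2$ remaining jumps. The total is at most $16\Phi\Lambda E/\lambda^2$. ■

## 4 Convergence Rates for SVM-Optimization

We now charge clipped steps to jumps. Section 4.1 treats one equality constraint and arbitrary boxes. Section 4.2 treats all pairable instances, and Section 4.3 the second order rule.

### 4.1 C-SV Classification with Arbitrary Boxes

With one equality constraint, a fixed threshold separates the upward moves from the downward moves for a long time.

**Theorem 3** *On a normalized instance with one class, stage $H$ of MVP has length*
$$O\Big(\ell+\frac{\ell\Lambda R_2^2+\Phi\Lambda R_1^2}{H}\Big).$$

**Proof:** Put $D_0=\min\{H/32,\ H^2/(2048\Lambda R_2^2)\}$. Split the stage into at most $H/D_0$ blocks of consecutive steps $t$, on each of which $f_t$ varies by at most $D_0$. Fix a block and let $p$ be a step of least slope in it. For $t$ in the block, (3) and (7) give
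$$\|x^{(t)}-x^{(p)}\|_1\le2D_0/\delta_p,\qquad\|g^{(t)}-g^{(p)}\|_2\le H/(16R_2).\tag{9}$$
Let $v=x^{opt}-x^{(p)}$ and $\hat g=\sum_i|v_i|g_i^{(p)}/\|v\|_1$. The sums
$$\sum_{v_i>0}v_i(\hat g-g_i^{(p)})\qquad\text{and}\qquad\sum_{v_i<0}|v_i|(g_i^{(p)}-\hat g)$$
are equal by the choice of $\hat g$. Since $\sum_iv_i=0$, they add up to $-g^{(p)\top}v\ge H/2$. So each is at least $H/4$, and in particular $\underline g_p\le\hat g\le\overline g_p$.

Fix $t$ in the block, and delete from the first sum the indices with $x_i^{(t)}=u_i$. For these, $v_i\le x_i^{(t)}-x_i^{(p)}$, so their $v_i$ add up to at most $D_0/\delta_p$ by (9). Also $\hat g-g_i^{(p)}\le2\delta_p$. The deletion therefore lowers the sum by at most $2D_0\le H/16$. Replacing $g^{(p)}$ by $g^{(t)}$ lowers it by at most another $H/16$, again by (9).

What remains is at least $H/8$, and its weights $v_i$ add up to at most $R_1/2$. This and the symmetric argument show that
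$$\underline g_t\le\hat g-\frac H{4R_1},\qquad\overline g_t\ge\hat g+\frac H{4R_1}.$$
Consequently, two successive moves of a variable in opposite directions within a block form an $H/(2R_1)$-jump.

A variable that has arrived at a bound must reverse its direction in its next move. So the stage has at most $\ell H/D_0+J(H/(2R_1))$ clipped steps. By (4) and (5), it has at most $8LR_1^2/H$ unclipped steps. Theorem 2 completes the proof. ■

Summing over the stages with (5) and (6) gives:

**Corollary 4** *On a normalized instance with one class and an arbitrary box, MVP reaches $\Delta_n\le\epsilon$ within $O(\Phi\ell\kappa\,k_\epsilon)$ iterations if $Q$ is definite. In general, it does so within*
$$O\Big(\ell k_\epsilon+\frac{\Lambda\big(\ell\|u-l\|_2^2+\Phi\|u-l\|_1^2\big)}{\epsilon}\Big)$$
*iterations.*

For one class with arbitrary $c_i$, passing to the variables $c_ix_i$ turns ASD into MVP and multiplies $\kappa$ by at most $\tau(A)^{-2}$. This yields $O(\tau(A)^{-2}\ell\kappa\log^2\ell\cdot k_\epsilon)$ iterations. The corresponding bound (30) of [13] has $\ell$ in place of $\log^2\ell$.

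### 4.2 Pairable Boxed Quadratic Optimization

The threshold argument does not apply to each of several classes separately, so we count in another way. Fix a run of steps in directions $d_{i,j}$, with slopes at least $\delta>0$ and cost-reduction $D$. A variable is *free* if it is at neither bound. There are three kinds of steps.

1. A *big step* is unclipped or has $\theta_t\ge\beta/2$.
2. A *merge* is a step that is not big and moves two free variables.
3. A *hop* is any other step.

In a hop, one variable leaves a bound and cannot reach the opposite one. We say that it is *freed*. The other variable was free and arrives at a bound. We say that it is *bound*.

A hop *continues* an earlier hop of the run if it binds the variable freed by that hop, and this variable has not moved in between. This relation partitions the hops into maximal *chains*. Two moves shorter than $\beta/2$ cannot traverse the box. Hence a chain is either *low*, freeing and binding at lower bounds only, or *high*, doing so at upper bounds only.

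**Lemma 5** *The number $N_b$ of big steps is at most $2LD/\delta^2+4D/(\beta\delta)$. There are at most $\ell+2N_b$ merges and at most $2\ell+4N_b$ chains.*

**Proof:** The first claim follows from (3) and (4). The number of free variables grows by at most two in a big step, is unchanged by a hop, and drops in a merge. This proves the second claim.

The first hop of a chain binds a variable that has not moved before in the run, or that was left free by a big step or a merge. A merge leaves at most one of its variables free. So there are at most $\ell+2N_b+(\ell+2N_b)$ chains. ■

**Theorem 6** *On a pairable instance, a run of ASD with slopes at least $\delta$ and cost-reduction $D$ has length at most*
$$4\ell+\frac{28D}{\beta\delta}+\frac{142\,\Phi\Lambda D}{\tau(A)\,\delta^2}.$$

**Proof:** Set aside the big steps, the merges, the first hop of each chain, and the hops that free a variable not moved before in the run. By Lemma 5, these are at most $4\ell+7N_b$ steps.

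Let $t$ be any other step, with direction $d_{i,j}$. Its freed variable leaves the bound at which it last arrived, and its bound variable returns to the bound it last left. So the previous move of $i$ was down and the previous move of $j$ was up. Let $s<t$ be the last step that moved $i$ or $j$. We claim that
$$g_j^{(s)}/c_j\le g_i^{(s)}/c_i.$$

- If step $s$ moved both variables, its direction was $d_{j,i}$, which had positive slope.
- If it moved $j$ but not $i$, then $x_i^{(s)}=x_i^{(t)}<u_i$. So $i$ was a candidate when $j$ was chosen as the minimizer.
- If it moved $i$ but not $j$, then $x_j^{(s)}=x_j^{(t)}>l_j$. So $j$ was a candidate when $i$ was chosen as the maximizer.

Thus $g^{(s)\top}d_{i,j}\ge0$, whereas $g^{(t)\top}d_{i,j}\le-\delta$. Since $\|d_{i,j}\|_1=1$, one of $(i,s,t)$ and $(j,s,t)$ is a $\delta$-jump. We charge step $t$ to it.

Neither variable moves strictly between $s$ and $t$, so the intervals charged to one index do not overlap. The run therefore has at most $4\ell+7N_b+J(\delta)$ steps. Now apply Lemma 5, Theorem 2 and $L\le\Lambda$. ■

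For a stage of a $\tau$-approximate strategy, (5) allows $\delta=\tau H/(2R_1)$, and then
$$\frac D{\beta\delta}\le\frac{2\omega\ell}{\tau},\qquad\frac{\Lambda D}{\delta^2}\le\frac{4\Lambda R_1^2}{\tau^2H}.\tag{10}$$
Summing over the stages with (5) and (6) yields our main upper bound.

**Corollary 7** *On a pairable instance with definite $Q$, ASD reaches $\Delta_n\le\epsilon$ within*
$$O\Big(\Big(\frac{\omega}{\tau(A)}+\frac{\Phi\kappa}{\tau(A)^3}\Big)\,\ell\,k_\epsilon\Big)$$
*iterations. For semidefinite $Q$, it does so within*
$$O\Big(\frac{\omega\ell\,k_\epsilon}{\tau(A)}+\frac{\Phi\Lambda\|u-l\|_1^2}{\tau(A)^3\,\epsilon}\Big)$$
*iterations.*

### 4.3 The Second Order Strategy

The proof of Theorem 6 needs both selected indices to be extremal. For an ASD-like strategy only one of them is. We show instead that a long chain forces the whole interval $[\underline g_t,\overline g_t]$ to drift. Throughout this subsection, the instance is standard and the strategy is ASD-like and $\tau$-approximate.

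**Lemma 8** *If $t>s+2\ell$, then $\delta_t^*\le\sqrt{32L(f_s-f_t)}/\tau$.*

**Proof:** By (1) and (3), step $k$ changes each gradient component by at most
$$\gamma_k=\min\big\{L\theta_k,\sqrt{2L(f_k-f_{k+1})}\big\}.$$
The only index that can become a new candidate for $\underline g$ is the one moved down, and its component exceeded $\underline g_k$. So $\underline g_{k+1}\ge\underline g_k-\gamma_k$ in every class. Likewise $\overline g_{k+1}\le\overline g_k+\gamma_k$, and hence $\delta_{k+1}^*\le\delta_k^*+\gamma_k$.

Put $\hat\delta=\delta_t^*$, and let $p\in[s,t]$ be minimal with $\sum_{k=p}^{t-1}\theta_k<\tau\hat\delta/(4L)$. For $p\le k\le t$ we have $\delta_k^*\ge\frac34\hat\delta$ and $\delta_k\ge\frac34\tau\hat\delta$. By (4), the steps $p,\dots,t-1$ are all clipped.

A variable moved up in one of these steps has component $\underline g$ at that time. Afterwards, up to time $t$, its component exceeds $\underline g$ by less than $\tau\hat\delta/2$. Moving it down in step $k$ would require a difference of $2\delta_k\ge\frac32\tau\hat\delta$. So no variable moves down after moving up, and each arrives at a bound at most twice. It follows that $t-p\le2\ell$, and thus $p>s$.

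If $\gamma_{p-1}\ge\hat\delta/4$, then $\hat\delta^2\le32L(f_s-f_t)$. Otherwise $\delta_{p-1}^*\ge\hat\delta/2$, and (3) together with the minimality of $p$ gives $f_s-f_t\ge\tau^2\hat\delta^2/(16L)$. ■

**Lemma 9** *Let $\lambda>0$. Assign to each chain of a run some non-overlapping intervals $[s,t]$, where $s<t$ are hops of that chain. Suppose that, in the class of the chain, $\underline g_s-\overline g_t\ge\lambda$ for low chains and $\underline g_t-\overline g_s\ge\lambda$ for high chains. Then there are at most $4J(\lambda)$ intervals.*

**Proof:** We prove the bound $2J(\lambda)$ for low chains. High chains are symmetric.

Fix a class. Select an interval $[s_1,t_1']$ with the earliest right end, discard all intervals that start before $t_1'$, and repeat. The selected intervals $[s_k,t_k']$ do not overlap, and every assigned interval $[s,t]$ satisfies $s<t_k'\le t$ for some $k$.

Suppose that $p$ intervals satisfy this for a given $k$. They belong to $p$ different chains. At time $t_k'$, each of these chains has a variable that it has freed and not yet bound. These $p$ variables are distinct, and each lies less than $\beta/4$ above its lower bound, because a hop moves a variable by $\theta_t/2$.

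Let $G$ consist of the indices of the class with $x_i^{(s_k)}<u_i$ and $x_i^{(t_k')}>l_i$. Suppose that $G$ contains $p'$ of the $p$ variables. The other $p-p'$ were at their upper bounds at time $s_k$, so each has lost more than $3\beta/4$. Only variables in $G$ can have gained, and the sum over the class is constant. Hence
$$\tfrac34(p-p')\le\tfrac14p'+(|G|-p'),$$
which implies $p\le2|G|$.

For $i\in G$ we have $g_i^{(s_k)}-g_i^{(t_k')}\ge\underline g_{s_k}-\overline g_{t_k'}\ge\lambda$, so $(i,s_k,t_k')$ is a $\lambda$-jump. Summing over $k$ and over the classes finishes the proof. ■

**Theorem 10** *A run with slopes at least $\delta$ and cost-reduction $D$ has length*
$$O\Big(\frac{\log^2(2\rho/\tau)}{\tau}\Big(\ell+\frac D{\beta\delta}+\frac{\Lambda D}{\delta^2}\Big)\Big).$$

**Proof:** Split the run into at most $1+\Lambda D/(\ell\delta^2)$ blocks, on each of which $f_t$ varies by at most $\ell\delta^2/\Lambda$. Discard the first $2\ell+1$ steps of each block. This discards $O(\ell+\Lambda D/\delta^2)$ steps. By Lemma 8, the remaining slopes are at most $\sqrt{32\rho}\,\delta/\tau$. They therefore fall into $S=O(\log(2\rho/\tau))$ ranges $[\hat\delta,2\hat\delta)$, where $\hat\delta=\delta,2\delta,4\delta,\dots$

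Regard what remains of one block as a run, with cost-reduction $D'$, and put $\bar J=128\Phi\Lambda D'/(\tau\delta^2)$. By Theorem 2, $J(\lambda)\le\bar J\delta^2/\lambda^2$ for this run.

For a hop $t$, let $a_t$ be the component of $g^{(t)}$ at the variable that it binds. This variable is free at time $t$, so
$$\underline g_t\le a_t\le\overline g_t\le\underline g_t+2\delta_t/\tau.\tag{11}$$
If hop $t'$ continues hop $t$ through variable $i$, we call $\max\{0,|g_i^{(t')}-g_i^{(t)}|-\delta\}$ the *excess* of this link. In a low chain, $g_i^{(t)}=a_t-2\delta_t$ and $g_i^{(t')}=a_{t'}$. Hence
$$a_t-a_{t'}\ge\delta_t-\text{excess}.\tag{12}$$
In a high chain, the same bound holds for $a_{t'}-a_t$. Links through one variable do not overlap, so all excesses add up to at most $\int_\delta^\infty J(\lambda)\,d\lambda\le\delta\bar J$.

Fix a range $[\hat\delta,2\hat\delta)$. In each chain, split the hops with slope in this range into consecutive groups of size $\lceil10/\tau\rceil+1\le12/\tau$, leaving one incomplete group aside. Call a group with first hop $s$ and last hop $t$ *spoiled* if the excesses along the chain from $s$ to $t$ add up to more than $\hat\delta/\tau$. At most $\tau\bar J\delta/\hat\delta$ groups are spoiled.

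For an unspoiled group in a low chain, (12) gives $a_s-a_t\ge9\hat\delta/\tau$. Then (11) gives $\underline g_s-\overline g_t\ge\hat\delta/\tau$. High chains are symmetric. By Lemma 9, at most $4J(\hat\delta/\tau)\le4\tau^2\bar J\delta^2/\hat\delta^2$ groups are unspoiled.

Summing over the ranges, we find at most $8\tau\bar J$ complete groups. By Lemma 5, the number of hops is thus at most
$$96\bar J+\frac{12S}{\tau}(2\ell+4N_b).$$
Add the at most $\ell+3N_b$ other steps, and sum over the blocks. Since $L\le\Lambda$ and $\Phi=O(\log^2(2\rho))$, the claim follows. ■

Let $\sigma$ be the smallest distance $\|e_i-e_j\|_Q$ between two distinct indices of a common class, divided by the largest such distance. For definite $Q$ we have $\sigma\ge\kappa_2^{-1/2}$. The candidates examined by 2nd-order ASD include a steepest direction, so this strategy is $\sigma$-approximate. Theorem 10 and (10) now give:

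**Corollary 11** *On a standard instance with $\sigma>0$, put $\Phi'=\sigma^{-3}\log^2(2\rho/\sigma)$. Then 2nd-order ASD reaches $\Delta_n\le\epsilon$ within $O(\Phi'\ell\kappa\,k_\epsilon)$ iterations if $Q$ is definite, and within $O\big(\Phi'(\ell k_\epsilon+\Lambda\|u-l\|_1^2/\epsilon)\big)$ iterations in general.*

## 5 A Matching Lower Bound

We construct an instance in which some variables converge slowly along an explicit trajectory. Their motion makes the remaining gradient components oscillate, and every oscillation forces clipped steps. The oscillation pattern is supplied by the following lemma, which is proved in Section A.

**Lemma 12** *Let $N\ge1$ be an integer, let $K$ be the largest power of two not exceeding $\ln^2(2N+3)$, and put $P=KN$ and $R=8P$. There is a map $\psi:\mathbb Z\to[-1,1]^P$ such that:*

1. *$\psi(t+R)=-\psi(t)$ for all $t$.*
2. *The matrix with columns $\psi(t+1)-\psi(t)$, $0\le t<R$, has spectral norm at most $2\pi$.*
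3. *Strictly between any two consecutive multiples of $8N$, every component of $\psi$ takes both values $1$ and $-1$.*

**Theorem 13** *Let $1\le\rho_0\le\ell_0$, $\kappa_0\ge1$ and $a\ge2$. There is a standard instance with one class and definite $Q$, together with a starting point, such that*
$$\ell=\Theta(\ell_0),\qquad\rho=\Theta(\rho_0),\qquad\kappa_2=\Theta(\kappa_0),$$
*and the following holds for $\epsilon=e^{-a}\Delta_0$. Under every tie-breaking rule, MVP needs*
$$\Omega\Big(\Phi\,\ell\kappa\log\frac{\Delta_0}{\epsilon}\Big)$$
*iterations to reach $\Delta_n\le\epsilon$. For $a=2$, this number is also $\Omega(\Phi\Lambda\|u-l\|_1^2/\epsilon)$.*

**Proof:** Apply Lemma 12 with an $N$ for which $P=\Theta(\rho_0)$. Put $m=\lceil\ell_0/\rho_0\rceil$ and $n=2mR$, and define
$$q=(1+1/\kappa_0)^{-1/n},\qquad\mu=\frac{q^R}{\kappa_0(1+q^R)},\qquad\gamma=1+\mu,\qquad\beta=\frac1{1-q^n}.$$
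Since $q^n\ge1/2$, we have $1/(3\kappa_0)\le\mu\le1/(2\kappa_0)$.

*The slow trajectory.* Index the coordinates of $\mathbb R^n$ modulo $n$. Let $v_t=(-1)^{\lfloor t/R\rfloor}e_{t\bmod R}\in\mathbb R^R$, and let $V$ have the columns $v_0,\dots,v_{n-1}$. Then $VV^\top=2mI$. Put
$$G=V^\top V+\mu I,\qquad y(t)=\sum_{s\ge t}q^se_{s\bmod n}\quad(t\ge0).$$
The components of $y(t)$ lie in $(0,\beta]$, and
$$Vy(t)=\frac1{1+q^R}\sum_{s=t}^{t+R-1}q^sv_s.\tag{13}$$
For $t\le k<t+n$, let $k'\in[t,t+R)$ be congruent to $k$ modulo $R$. Since $y(t)_k=q^k/(1-q^n)=\kappa_0q^{k-n}$, we obtain
$$(Gy(t))_k=\frac{q^{k-n+R}\pm q^{k'}}{1+q^R},$$
with the plus sign when $k=t$. As $k-n+R\le k'$, it follows that
$$(Gy(t))_t=\gamma q^t,\qquad0\le(Gy(t))_k<\gamma q^t\quad(t<k<t+n).\tag{14}$$

Define $B\in\mathbb R^{P\times R}$ by $Bv_t=\gamma(q\psi(t+1)-\psi(t))$. This is consistent for all $t$ by property 1 of Lemma 12. Property 2 and $1-q\le1/(2R)$ give
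$$\|B\|\le\tfrac32\big(2\pi+(1-q)\sqrt{PR}\big)<11.$$
By telescoping,
$$BVy(t)=-\gamma q^t\psi(t).\tag{15}$$

*The instance.* The variables are $\xi\in[-\beta,0]^n$, $\zeta\in[0,\beta]^n$ and $z\in[0,\beta]^{2Pm}$. Thus $\ell=34mP=\Theta(\ell_0)$. The components of $z$ are divided into $2P$ *bins* $(p,\pm)$ of $m$ variables each. Let $Z_p^\pm$ be the sum over bin $(p,\pm)$, and put $Y=Z^+-Z^-\in\mathbb R^P$.

Choose $\vartheta\in[\frac12,1)$ larger than every value $|\psi_p(t)|$ that is below 1. Put $\chi_p(t)=-\psi_p(t')$, where $t'\le t$ is the last integer with $|\psi_p(t')|=1$. Both $\chi(t)$ and $v_t$ have period $n$, so $h_t=m\,\chi(t)^\top Bv_t$ defines a vector $h\in\mathbb R^n$. For a small $\eta>0$, the cost function is, up to an additive constant,
$$f=\tfrac12\xi^\top G\xi+\tfrac\vartheta2\zeta^\top G\zeta-Y^\top BV\zeta+\eta\,h^\top\zeta+242\sum_{p,\pm}(Z_p^\pm-m\eta)^2+\tfrac\mu2\|z\|_2^2.$$
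The equality constraint says that all variables add up to $Pm\eta$.

The Hessian $Q$ does not depend on $\eta$. From
$$|Y^\top BV\zeta|\le\tfrac14\|V\zeta\|_2^2+121\|Y\|_2^2\le\tfrac14\|V\zeta\|_2^2+242\sum_{p,\pm}(Z_p^\pm)^2$$
we obtain $\lambda_{min}(Q)\ge\mu/2$ and $\Lambda=O(m)$. The principal submatrix $G$ has the eigenvalues $\mu$ and $2m+\mu$, and $L=484+\mu$. Therefore
$$\Lambda=\Theta(m),\quad\kappa=\Theta(m\kappa_0),\quad\kappa_2=\Theta(\kappa_0),\quad\rho=\Theta(P),\quad\Phi=\Theta(K).$$

*The behavior of MVP.* Call a component of $z$ *occupied* if it equals $\eta$, and *empty* if it equals 0. Let $z(t)$ be the vector in which, for every $p$, the bin with sign $\chi_p(t)$ is fully occupied and the other bin is empty. We start at $(-y(0),y(0),z(-1))$.

Fix a number $T$ of rounds. We claim that, for all sufficiently small $\eta$, round $t=0,\dots,T-1$ proceeds as follows. First, clipped steps turn $z(t-1)$ into $z(t)$. Then one step turns $(\xi,\zeta)=(-y(t),y(t))$ into $(-y(t+1),y(t+1))$.

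Suppose that $(\xi,\zeta)=(-y(t),y(t))$ and that every component of $z$ is empty or occupied. Call $\pm\psi_p(t)$ the *level* of bin $(p,\pm)$. A level is $1$, $-1$, or smaller than $\vartheta$ in absolute value. By (14) and (15), the gradient has the following components.

- Those of $\xi$ lie in $[-\gamma q^t,0]$, and only $\xi_t$ attains $-\gamma q^t$.
- Those of $\zeta$ are $\vartheta(Gy(t))_k-Y^\top Bv_k+\eta h_k$. As $\eta\to0$, they tend to values in $[0,\vartheta\gamma q^t]$, and only $\zeta_t$ attains the upper end.
- A variable $z_i$ in bin $(p,\pm)$ has the component $\pm\gamma q^t\psi_p(t)+484(Z_p^\pm-m\eta)+\mu z_i$.

Let $\eta$ be small. Then MVP moves down an occupied variable of level $1$ if there is one, and $\zeta_t$ otherwise. It moves up either $\xi_t$ or a variable of level $-1$.

Consider a bin of level $-1$. If it is fully occupied, its components equal $-\gamma q^t+\mu\eta$. Otherwise, the components of its empty variables are below $-\gamma q^t$ and below those of its occupied variables. So MVP moves up an empty variable of level $-1$ if there is one, and $\xi_t$ otherwise.

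In $z(t-1)$, there are as many empty variables of level $-1$ as occupied variables of level $1$. While such variables exist, MVP pairs one of each kind. The slope of this step stays bounded away from zero as $\eta\to0$, so the step is clipped and transfers exactly $\eta$. Whatever the tie-breaking, these steps end at $z(t)$.

Now $Y=m\eta\chi(t)$, so by the choice of $h$ the component of $\zeta_t$ is exactly $\vartheta\gamma q^t$. MVP pairs $\xi_t$ with $\zeta_t$. Per unit transferred, the cost has derivative $-(1+\vartheta)\gamma q^t$ and second derivative $(1+\vartheta)\gamma$. The step thus transfers $q^t$, which is feasible and leads to $y(t+1)$. Only finitely many smallness conditions on $\eta$ have been used, so the claim is proved.

*Counting.* Every sign change of a component of $\chi$ accounts for $m$ clipped steps. By property 3, each complete period of $R$ rounds contains at least $KPm=K\ell/34$ steps.

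As $\eta\to0$, the displayed cost function tends uniformly to its nonnegative quadratic part. The point $(0,0,z(-1))$ is feasible, so the optimal value tends to 0. By (13), the error after $t$ rounds tends to $q^{2t}F$, where
$$F=\tfrac{1+\vartheta}2\,y(0)^\top Gy(0)\ge\mu n\beta^2/8.$$
Take $T=R\lfloor m\kappa_0a/2\rfloor$. Then $q^{2T}\ge\exp(-2T/(n\kappa_0))\ge e^{-a/2}$. For small $\eta$, the error after $T$ rounds therefore still exceeds $e^{-a}\Delta_0$. By then MVP has made at least
$$\frac{K\ell}{34}\cdot\frac{m\kappa_0a}{4}=\Omega(\Phi\ell\kappa a)$$
steps.

Finally, for $a=2$ we have $\epsilon=\Omega(\ell\beta^2/\kappa_0)$. Hence $\Lambda\|u-l\|_1^2/\epsilon=O(m\ell\kappa_0)=O(\ell\kappa)$, which proves the last assertion. ■

The hard instance can be turned into a 1-class SVM. Shift $\xi$ so that the box becomes $[0,\beta]^\ell$ and the constraint becomes $\vec e^\top x=S$, where $\vec e$ is the all-ones vector and $S=\Theta(\ell\beta)$. Let $x^\circ$ minimize $f$ on this hyperplane. For small $\eta$ we have $\|x^\circ\|_2/S=O(\ell^{-1/2})$. Put
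$$U=I-x^\circ\vec e^\top/S,\qquad Q'=U^\top QU+\vec e\,\vec e^\top/\ell.$$
On the hyperplane, $\frac12x^\top Q'x$ differs from $f$ by a constant, so MVP behaves as before.

We have $\|U\|=O(1)$ and $\|x\|_2\le\|Ux\|_2+O(|\vec e^\top x|/\sqrt\ell)$. It follows that $\lambda_{max}(Q')=O(m)$ and $\lambda_{min}(Q')=\Omega(\mu)$. Also $Q'_{ii}\le2L+O(\Lambda/\ell)+1=O(1)$. These orders are attained, because the forms $Q'$ and $Q$ agree on the vectors $(-y,y,0)$. Dividing $x$ by $S$ gives a 1-class SVM with kernel-matrix $Q'$.

**Analysis of Stopping Criteria:** In practice one stops as soon as $\delta_t<\epsilon$. Theorems 6 and 10 bound the stopping time directly, with $\delta=\epsilon$ and $D\le\Delta_0$. For example, C-SV Classification started at $\vec0$ has $\beta=C$ and $\Delta_0\le C\ell$. So MVP stops after $O(\ell+\ell/\epsilon+\Phi\Lambda C\ell/\epsilon^2)$ iterations.

**Concluding Remarks:** Standard instances have $\omega=\tau(A)=1$. Corollary 7 and Theorem 13 therefore combine as follows.

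**Corollary 14** *Let ASD be applied to C-SV or $\nu$-SV Classification, $\varepsilon$-SV or $\nu$-SV Regression, or the 1-class SVM. Then $\Delta_n\le\epsilon$ for all $n\ge n_0$, where:*

1. *For definite $Q$,*
$$n_0=O\Big(\ell\kappa\log^2(2\rho)\,\Big\lceil\log\frac{\Delta_0}{\epsilon}\Big\rceil\Big).$$
2. *For semidefinite $Q$,*
$$n_0=O\Big(\ell\,\Big\lceil\log\frac{\Delta_0}{\epsilon}\Big\rceil+\frac{\Lambda\|u-l\|_1^2\log^2(2\rho)}{\epsilon}\Big).$$

*In neither bound can $\log^2(2\rho)$ be replaced by a function of smaller order, even for the 1-class SVM.*

The gain over Corollary 18 of [13] in the leading terms is of order $\rho/\log^2(2\rho)$. It reaches $\ell/\log^2\ell$ when $\Lambda=O(L)$, in particular for bounded $\kappa$. There is no gain when $\Lambda$ is of order $\ell L$, and Theorem 13 shows that none is possible there in the worst case. The lower bound uses a prescribed starting point, and its instance depends on the target accuracy through $\eta$.

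Two questions remain open. We do not know the optimal dependence on $\omega$ and $\tau(A)$ in Corollary 7. Nor do we know it for $\sigma$ in Corollary 11, which says nothing when $\sigma=0$, as in $\varepsilon$-SV Regression. When these parameters are unfavorable, the bounds of [13] may be the better ones.

## References

[1] Chih-Chung Chang and Chih-Jen Lin. LIBSVM: A library for support vector machines. *ACM Transactions on Intelligent Systems and Technology*, 2(3):27, 2011.

[2] Pai-Hsuen Chen, Rong-En Fan, and Chih-Jen Lin. A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17(4):893–908, 2006.

[3] Rong-En Fan, Pai-Hsuen Chen, and Chih-Jen Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.

[4] Egor Gladin and Eva Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

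[5] Don Hush and Clint Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51(1):51–71, 2003.

[6] Sai Praneeth Karimireddy, Anastasia Koloskova, Sebastian U. Stich, and Martin Jaggi. Efficient greedy coordinate descent for composite problems. In *International Conference on Artificial Intelligence and Statistics*, pages 2887–2896, 2019.

[7] Boris S. Kashin and Artur A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[8] S. Sathiya Keerthi, Shirish K. Shevade, Chiranjib Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13(3):637–649, 2001.

[9] Simon Lacoste-Julien and Martin Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems 28*, 2015.

[10] Jongkyu Lee and Sangwoon Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

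[11] Allison Lewko and Mark Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. *Journal of Functional Analysis*, 262, 2012. arXiv:1106.0871.

[12] Nikolas List. Convergence of a generalized gradient selection approach for the decomposition method. In *Proceedings of the 15th International Conference on Algorithmic Learning Theory*, pages 338–349, 2004.

[13] Nikolas List and Hans Ulrich Simon. SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Annual Conference on Learning Theory*, 2009.

[14] John C. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods: Support Vector Learning*, pages 185–208. MIT Press, 1998.

[15] Amrutha Varshini Ramesh, Aaron Mishkin, Mark Schmidt, Yihan Zhou, Jonathan Wilder Lavington, and Jennifer She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

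[16] Ruoyu Sun and Yinyu Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

## A Proof of Lemma 12

Let $M$ be the matrix with entries $M_{ik}=1/(i-k+\frac12)$, for $N<i\le2N$ and $1\le k\le2N$. For every integer $j$,
$$\frac1{j+1/2}=\frac1{2\pi}\int_0^{2\pi}\big(-\mathrm i\pi e^{\mathrm i\phi/2}\big)e^{\mathrm ij\phi}\,d\phi.$$
Thus $M$ is a section of a Toeplitz matrix whose symbol has modulus $\pi$, and $\|M\|\le\pi$. This is Hilbert's inequality.

The partial row sums $S_i(k)=\sum_{j\le k}M_{ij}$, $0\le k\le2N$, satisfy
$$S_i(i)=\sum_{j=0}^{i-1}\frac1{j+1/2}\ge\ln(2i+1)\ge\ln(2N+3).$$
Put $\varphi_i(k)=S_i(k)/\max_{k'}|S_i(k')|$. Then $\varphi(0)=0$, and every component has maximal absolute value 1. The matrix of increments of $\varphi$ has norm at most $\pi/\ln(2N+3)$.

Extend $\varphi$ to $\{0,\dots,8N\}$ by setting $\varphi(4N-k)=\varphi(k)$ for $0\le k\le2N$, and then $\varphi(4N+k)=-\varphi(k)$ for $0\le k\le4N$. The extended sequence starts and ends at 0, and every component takes both values $1$ and $-1$. Its increment matrix $E$ consists of four signed column permutations of the previous one. Hence $\|E\|\le2\pi/\ln(2N+3)$.

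Let $W$ be a $K\times K$ Hadamard matrix. Index the $P$ components of $\psi$ by pairs $(j,i)$, and set
$$\psi_{(j,i)}(8Nk+s)=W_{jk}\,\varphi_i(s)\qquad(0\le j,k<K,\ \ 0\le s\le8N).$$
This is consistent, and $\psi(0)=\psi(R)=0$. So $\psi$ extends to $\mathbb Z$ by property 1, and property 3 holds by construction. The increment matrix is $W\otimes E$, whose norm is $\sqrt K\,\|E\|\le2\pi$. This is property 2. ■
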